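# STOCHASTIC APPROXIMATION WITH GAUSSIAN PROCESS REGRESSION CONVERGES WITHOUT RANDOM SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAwGP algorithm of Yan, Shen and Jiang periodically restarts stochastic approximation (SA) at the maximizer of a Gaussian process (GP) surrogate. Its local convergence theorem relies on an extra random sampling step and gives no rate. We prove their conjecture that this step can be omitted, for almost every objective under the GP model. The iterates converge almost surely to a single local maximizer with quadratic growth, on any convex compact solution space. With finite-difference width $n^{-\gamma}$, $0<\gamma<1/2$, the error is $O_p(n^{\gamma-1/2})$. This order is exact at interior limits for $\gamma\le1/4$, and it beats the Kiefer–Wolfowitz rate $n^{-1/3}$ for $\gamma<1/6$. With random sampling, convergence is global, at the optimal rate $n^{-1/2}$ up to logarithms. We also show that "almost every objective" cannot be replaced by "every smooth objective", even in the original theorem.

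## 1 INTRODUCTION

Stochastic approximation (SA) with finite differences (Kiefer and Wolfowitz 1952) is a standard tool for continuous simulation optimization. With symmetric differences, the balance between bias and variance limits its error to order $n^{-1/3}$. Fabian (1967) came arbitrarily close to $n^{-1/2}$ by using higher-order difference schemes.

Yan et al. (2021) proposed SAwGP, which keeps the symmetric differences but periodically moves the iterate to the maximizer of a Gaussian process (GP) regression surface. Their Theorem 1 states that the distance from the iterates to the set of local maximizers tends to zero almost surely (a.s.). The argument needs an additional random sample from a ball of fixed radius after each restart. They conjectured that SAwGP-simple, which omits this sample, is also locally convergent, and they left the rates of both algorithms open.

Without random sampling the design may collapse to a point, and the surrogate need not be consistent on any open set. Greedy use of a fitted model is known to fail even in parametric problems (Lai and Robbins 1982; Pronzato 2000). The closest results on GP-based search avoid this difficulty by exploring or by taking growing batches. Wang et al. (2025) prove global convergence with a sampling density that is bounded below. Kim and Sanz-Alonso (2024) add random points to posterior mean maximization in the noise-free case. For local Bayesian optimization with growing batches, Wu et al. (2023) bound the smallest gradient norm along the run. Von Rohr et al. (2026) sharpen such bounds. They also obtain a last-iterate value gap $\tilde O(1/m)$ from $m$ samples, under local gradient dominance and away from the boundary. Their bounds are nonasymptotic and concern a fixed function in the kernel's Hilbert space, so they neither contain nor follow from ours.

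In this paper we answer both questions of Yan et al. (2021) for an objective drawn from the GP model. This is the setting of the result of Bect et al. (2019) on which the original argument rests. We show that a restriction of this kind is necessary, since SAwGP can fail with probability one on a fixed smooth strongly concave function. Our main theorem gives convergence of the whole sequence to a strict local maximizer. It needs no exploration, no growing batches, no gradient dominance and no regularity of the boundary.

The proof has two main ideas. First, a GP seen from one of its critical points has a Gaussian law weighted by a Hessian determinant, whereas a limiting posterior is exactly Gaussian. So a sampling rule that locates a critical point must also learn this determinant, and this excludes saddle points. Second, the limiting posterior variance is controlled by finitely many analytic functions. This excludes further limit points that are visited only rarely.

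Several ingredients are classical. Gaussian limiting posteriors were used in adaptive control by Sternby (1977) and Kumar (1990). Lai and Robbins (1979) showed that the squared deviations of an SA design from the root have a logarithmically divergent sum, a one-dimensional precursor of the first idea. The determinant weight comes from the Kac–Rice formula (Kac and Slepian 1959; Azaïs and Wschebor 2009). We handle constraints with the normal map of Robinson (1992), and use a covering argument of the kind applied to Brownian fast points (Orey and Taylor 1974). Yarotsky (2013a, 2013b) showed, for noise-free expected improvement, that an analytic kernel can give both global convergence and failure on smooth functions.

Section 2 sets up the model and collects facts about GP regression. Section 3 recalls the algorithms and proves convergence. Section 4 establishes the rates, and Section 5 concludes.

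## 2 PROBLEM FORMULATION

We wish to maximize $h$ over a convex compact set $\mathbb X\subset\mathbb R^d$ with nonempty interior, using noisy observations $Y(x)$ of $h(x)$. Let $\mathscr B(x,\delta)$ denote a closed ball, $x^{(i)}$ the $i$th coordinate of $x$, and $\Pi$ the Euclidean projection onto $\mathbb X$. We call $\theta\in\mathbb X$ a *strong local maximizer* of $g$ if, for some $\kappa>0$,
$$g(x)\le g(\theta)-\kappa\|x-\theta\|^2\quad\text{for all }x\in\mathbb X\text{ near }\theta.$$

### 2.1 KW Type SA

The Kiefer–Wolfowitz (KW) iteration, with deterministic positive sequences $a_n$ and $c_n$, is
$$X_{n+1}=\Pi\Big(X_n+a_n\sum_{i=1}^d\frac{Y(X_n+c_ne_i)-Y(X_n-c_ne_i)}{2c_n}\,e_i\Big).\tag{1}$$

**Assumption 1** $c_n\to0$, $\sum_nc_n^2=\infty$ and $\sum_na_n^2c_n^{-2}<\infty$.

This is weaker than Assumption 2 of Yan et al. (2021). They require $\sum a_n=\infty$, which gives $\sum c_n^2=\infty$ because $(\sum a_n)^2\le\sum a_n^2c_n^{-2}\sum c_n^2$. Since (1) may sample outside $\mathbb X$, we fix a ball $\mathbb D=\mathscr B(0,R)$ containing $\mathbb X+\mathscr B(0,\sup_nc_n)$ and allow sampling in $\mathbb D$.

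### 2.2 GP Regression

Let $(x_j,Y_j)$ be the $j$th sampled point and its observation. Let $\omega$ be the whole data sequence and $\mathcal F_m$ the $\sigma$-field of its first $m\le\infty$ terms. A *sequential design* chooses $x_{m+1}\in\mathbb D$ using these $m$ terms and independent randomization.

**Assumption 2** The objective $h$ has the law $\nu$ of the GP used for regression, with constant mean $\mu$ and covariance
$$k(x,x')=\tau^2\exp\Big\{-\sum_i\alpha_i\big(x^{(i)}-x'^{(i)}\big)^2\Big\},\qquad \tau,\alpha_i>0.$$
Moreover, $Y_j=h(x_j)+\sigma(x_j)\varepsilon_j$, where the $\varepsilon_j$ are independent standard normal variables, independent of $h$. The measurable function $\sigma$ is known, and $0<\sigma_-\le\sigma\le\sigma_+<\infty$.

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $k$. It contains every polynomial multiple of every $k(\cdot,x_0)$. The functions
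$$\tau\prod_i(2\alpha_i)^{l_i/2}(l_i!)^{-1/2}(x^{(i)})^{l_i}e^{-\alpha_i(x^{(i)})^2},\qquad l\in\{0,1,\dots\}^d,$$
form an orthonormal basis of $\mathcal H$ (Steinwart et al. 2006).

Let $\mathcal A$ be the space of functions that are continuous on the closed ball of radius $5R$ in $\mathbb C^d$, holomorphic inside it, and real at real points. With the supremum norm it is a separable Banach space. The basis functions have summable $\mathcal A$-norms. Hence $\mathcal H$ embeds continuously in $\mathcal A$, and $\nu$ is a Gaussian measure on $\mathcal A$. By Cauchy's estimates, $\|\cdot\|_{\mathcal A}$ dominates each $C^p(\mathbb D)$ norm up to a constant. They also show that the Taylor polynomial $f_p$ of $f$ at $x_0\in\mathbb D$, of degree less than $p$, satisfies
$$|f(x)-f_p(x)|\le2\|f\|_{\mathcal A}\Big(\frac{\|x-x_0\|}{4R}\Big)^p\le2^{1-p}\|f\|_{\mathcal A},\qquad x\in\mathbb D.\tag{2}$$

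We also need conditioned priors. For $y\in\mathbb R^d$ and $b\in\mathbb R$, let $\nu_{y,b}$ be the Gaussian law obtained from $\nu$ by conditioning on
$$h(\Pi y)=b,\qquad\nabla h(\Pi y)=y-\Pi y.$$
Its RKHS is $\{f\in\mathcal H:f(\Pi y)=0,\ \nabla f(\Pi y)=0\}$.

*Lemmas 1–3 hold for any sequential design, under the prior $\nu$ or any prior $\nu_{y,b}$.* Let $\mathcal H_0$ be the RKHS of the prior, and define for $m\le\infty$
$$Q_m(f)=\|f\|_{\mathcal H}^2+\sum_{j\le m}\frac{f(x_j)^2}{\sigma^2(x_j)},\qquad\mathcal V=\{f\in\mathcal H_0:Q_\infty(f)<\infty\}.$$
Thus $\mathcal V$ consists of the directions about which the entire run gives only finite information. It is a Hilbert space with norm $Q_\infty^{1/2}$. The first lemma is a version of Proposition 2.9 of Bect et al. (2019).

**Lemma 1** For $m\le\infty$, the law of $h$ given $\mathcal F_m$ is Gaussian, with mean $S_m$ and covariance $k_m$, say. Under this law, a continuous linear functional $\ell$ on $\mathcal A$ has variance
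$$\max\{\ell(f)^2:f\in\mathcal H_0,\ Q_m(f)\le1\}.\tag{3}$$
Almost surely, $S_m\to S_\infty$ in $\mathcal A$, and the kernels $k_m-k_\infty$ are positive semidefinite and decrease to zero. Moreover, $k_\infty$ is the reproducing kernel of $\mathcal V$.

*Proof.* For finite $m$, the design contributes no factor depending on $h$ to the likelihood. So the usual GP regression formulas apply, and (3) is the Woodbury identity. The martingale $S_m=\mathbb E[h\mid\mathcal F_m]$ converges in $\mathcal A$ by the convergence theorem for closed Banach-valued martingales. The sets $\{Q_m\le1\}$ are weakly compact and decrease to $\{Q_\infty\le1\}$, so the maxima in (3) decrease to the maximum for $m=\infty$. Now pass to the limit in the conditional characteristic functions of the values of $h$ on a countable dense set. The law given $\mathcal F_\infty$ is then Gaussian with RKHS $\mathcal V$, which gives (3) for $m=\infty$. ∎

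Fix a dense sequence $q_1,q_2,\dots$ in $\mathbb D$.

**Lemma 2** For every realized design there is an integer $L$ such that
$$k_\infty(x,x)\le L\sum_{i\le L}k_\infty(x,q_i)^2\quad\text{for all }x\in\mathbb D.\tag{4}$$
Consequently, $\sum_jk_\infty(x_j,x_j)<\infty$.

*Proof.* The functions $g_i=k_\infty(\cdot,q_i)$ span a dense subspace of $\mathcal V$. Fix $x_0\in\mathbb D$. Let $\mathcal O$ be the local ring of real analytic germs at $x_0$, with maximal ideal $\mathfrak m$. We use two standard facts (Ruiz 1993): $\mathcal O$ is Noetherian, and $\bigcap_p(I+\mathfrak m^p)=I$ for each ideal $I$ (Krull's theorem).

Let $I$ be the ideal generated by all the $g_i$. It is generated by $g_1,\dots,g_l$ for some $l$. The Taylor map from $\mathcal V$ to the finite-dimensional space $\mathcal O/\mathfrak m^p$ is continuous. By density, $\mathcal V\subset I+\mathfrak m^p$ for all $p$, and so $\mathcal V\subset I$. Hence $\mathcal V$ is the union, over positive integers $t$, of the closed, convex, symmetric sets
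$$\Big\{f\in\mathcal V:\ f^2\le t\sum_{i\le l}g_i^2\ \text{ on }\mathscr B(x_0,1/t)\cap\mathbb D\Big\}.$$
By Baire's theorem, one of them contains a ball about the origin of $\mathcal V$. By (3), $k_\infty(x,x)\le C\sum_{i\le l}g_i(x)^2$ near $x_0$. Compactness of $\mathbb D$ gives (4). The last claim holds because $\sum_jg_i(x_j)^2<\infty$ for each $i$. ∎

Write $s_m(x)=k_m(x,x)^{1/2}$. The next lemma holds at all points simultaneously, so it can be used at a point that depends on the entire run.

**Lemma 3** Almost surely, every $x\in\mathbb D$ with $s_0(x)>0=s_\infty(x)$ satisfies
$$\liminf_{m\to\infty}\frac{S_\infty(x)-S_m(x)}{s_m(x)}<\infty.$$

*Proof.* The one-step variance update and the Cauchy–Schwarz inequality give $s_{m+1}\ge\beta s_m$, where $\beta=\sigma_-(\tau^2+\sigma_-^2)^{-1/2}$. The functions $s_m$, $m\le\infty$, have a common Lipschitz constant, because $|s_m(x)-s_m(x')|$ is at most the prior standard deviation of $h(x)-h(x')$. By Lemma 1, the functions $S_\infty-S_m$ also have a common Lipschitz constant a.s.

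Fix a point $z$ and an integer $l\ge1$. Define the stopping times $t_j=\inf\{m:s_m(z)\le2^{-j}\}$ and the sum
$$W_l(z)=\sum_{j=l}^{2l-1}2^j\,\mathbf 1\{t_j<\infty\}\,(S_\infty-S_{t_j})(z)=\sum_mw_m\,(S_{m+1}-S_m)(z),$$
where $w_m=\sum_{j=l}^{2l-1}2^j\mathbf 1\{t_j\le m\}$. Given $\mathcal F_m$ and $x_{m+1}$, the increment $(S_{m+1}-S_m)(z)$ is centered normal with variance $s_m^2(z)-s_{m+1}^2(z)$.

Consider the times $m$ at which $j$ is the largest index in $[l,2l)$ with $t_j\le m$. At these times $w_m\le2^{j+1}$, and the variances add up to at most $4^{-j}$. So the total conditional variance of $W_l(z)$ is at most $4l$. The exponential martingale inequality gives
$$\mathbb P\{W_l(z)\ge Kl\}\le e^{-K^2l/8}.$$
Take $K^2=8(d\log8+1)$ and an $8^{-l}$-net of $\mathbb D$ with $O(8^{ld})$ points. By the Borel–Cantelli lemma, a.s. $W_l<Kl$ on the net for all large $l$.

Let $x$ be as in the statement, let $l$ be large, and let $z$ be a nearest net point. Then $s_0(z)>2^{-l}$ and $s_\infty(z)<2^{-2l}$, so $1\le t_j<\infty$ for all $j\in[l,2l)$. For one such $j$, the time $m=t_j$ satisfies
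$$(S_\infty-S_m)(z)\le K2^{-j},\qquad\beta2^{-j}\le s_m(z)\le2^{-j}.$$
Replacing $z$ by $x$ changes these quantities by $O(8^{-l})=o(2^{-j})$. So the ratio in the lemma is at most $2(K+1)/\beta$ at time $m$. These times tend to infinity with $l$, since $s_m(x)\ge\beta^ms_0(x)$. ∎

## 3 ALGORITHM

### 3.1 SAwGP Algorithm

We recall the algorithm of Yan et al. (2021). Its surrogate $S_m$ is always computed with the prior $\nu$.

**Step 0.** Fix an integer $\eta\ge1$, a radius $\delta>0$ and a point $X_1\in\mathbb X$. Carry out Steps 1 and 2 in rounds $r=1,2,\dots$.

**Step 1.** For $n=(r-1)\eta+1,\dots,r\eta$, output $X_n$, sample at $X_n$ and at the $2d$ points $X_n\pm c_ne_i$, and apply (1).

**Step 2.** Let $m_r$ be the number of samples taken so far.

- **Step 2.1.** Compute $S_{m_r}$.
- **Step 2.2.** Measurably choose $Z_r\in\arg\max_{\mathbb X}S_{m_r}$, and reset $X_{r\eta+1}=Z_r$.
- **Step 2.3.** Sample at one uniform random point of $\mathscr B(Z_r,\delta)\cap\mathbb X$.

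SAwGP-simple omits Step 2.3. For both algorithms, the sample size is of the same order as $n$.

### 3.2 Convergence of SAwGP and SAwGP-simple

**Theorem 1** Under Assumptions 1 and 2, the output $X_n$ of SAwGP-simple converges a.s. to a random point $\theta$ that is a strong local maximizer of $h$. The same holds for SAwGP, and whenever Step 2.3 takes a fixed number of samples by any sequential design.

We prove the theorem through three propositions. The first finds a limit point at which the gradient is learned. The second shows that it is a strong local maximizer. The third shows that there is no other limit point.

Since $\sum c_n^2=\infty$, we can choose nested shrinking dyadic cubes, each satisfying $\sum_nc_n^2\mathbf 1\{X_n\in\text{cube}\}=\infty$. At each level we take the first such cube in a fixed order. Let $\theta\in\mathbb X$ be the common point of their closures, and put
$$\hat y=\theta+\nabla S_\infty(\theta),\qquad\hat b=S_\infty(\theta).$$
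These are measurable functions of the data $\omega$, if we set $S_\infty=0$ where the limit does not exist. Define the normal map
$$N_h(y)=y-\Pi y-\nabla h(\Pi y).$$

**Proposition 1** Almost surely, every limit point $x$ of $\{X_n\}$ maximizes $S_\infty$ over $\mathbb X$ and satisfies $s_\infty(x)=0$. Moreover, $\Pi\hat y=\theta$, $h(\theta)=\hat b$ and $N_h(\hat y)=0$.

*Proof.* Since $\sum a_n^2c_n^{-2}<\infty$, the noise terms in (1) are a.s. square summable. Also $a_n\to0$, and $h$ is Lipschitz on $\mathbb D$. So the steps in (1) tend to zero, and $\{X_n\}$ has the same limit points as $\{Z_r\}$. These maximize $S_\infty$ by uniform convergence. Every $f\in\mathcal V$ satisfies $\sum f(X_n)^2<\infty$ and therefore vanishes at each limit point $x$. By (3), $s_\infty(x)=0$.

Each $f\in\mathcal V$ also satisfies $\sum_n[f(X_n+c_ne_i)-f(X_n-c_ne_i)]^2<\infty$. If $\partial_if(\theta)\ne0$, the $n$th term is at least a positive constant times $c_n^2$ whenever $n$ is large and $X_n$ is near $\theta$. This contradicts the choice of $\theta$, so $\nabla f(\theta)=0$.

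As $\theta$ is $\mathcal F_\infty$-measurable, (3) now gives $h(\theta)=S_\infty(\theta)$ and $\nabla h(\theta)=\nabla S_\infty(\theta)$ a.s. The first-order condition for $S_\infty$ at its maximizer $\theta$ is $\Pi\hat y=\theta$. Hence $N_h(\hat y)=0$. ∎

The next step needs second-order conditions on an arbitrary convex set. The convex function $\psi(y)=\max_{x\in\mathbb X}(x^\top y-\|x\|^2/2)$ has gradient $\Pi$, which is $1$-Lipschitz. So $P=D\Pi(y)$ exists for almost every $y$, and where it exists it is symmetric with $0\preceq P\preceq I$. At such $y$ define
$$M(y,g)=I-P^{1/2}\big(I+\nabla^2g(\Pi y)\big)P^{1/2},\qquad J(y,g)=\det M(y,g)=\det DN_g(y).$$
Set $J=0$ at the remaining $y$. When $y$ is interior to $\mathbb X$, $M(y,g)$ is simply $-\nabla^2g(y)$.

**Lemma 4** Suppose that $\Pi$ is differentiable at $y$, and that $g$ is a $C^2$ function with $N_g(y)=0$. If $\Pi y$ is a local maximizer of $g$ on $\mathbb X$, then $M(y,g)\succeq0$. If $M(y,g)\succ0$, then $\Pi y$ is a strong local maximizer.

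*Proof.* Write $x_0=\Pi y$, $A=\nabla^2g(x_0)$ and $M=M(y,g)$. For $x=x_0+u\in\mathbb X$,
$$x^\top(y+w)-\tfrac12\|x\|^2\le\psi(y+w)=\psi(y)+x_0^\top w+\tfrac12w^\top Pw+o(\|w\|^2).$$
Since $\nabla g(x_0)=y-x_0$, Taylor's formula turns this into
$$g(x)-g(x_0)\le\tfrac12u^\top(I+A)u-u^\top w+\tfrac12w^\top Pw+o(\|u\|^2+\|w\|^2),\tag{5}$$
with equality when $x=\Pi(y+w)$.

Taking $x=\Pi(y+tw)=x_0+tPw+o(t)$ and $z=P^{1/2}w$ gives $g(x)-g(x_0)=-\tfrac12t^2z^\top Mz+o(t^2)$. At a local maximizer, $M$ is therefore nonnegative on the range of $P$. It is symmetric and equals the identity on $\ker P$, so $M\succeq0$.

Suppose that $x_0$ is not a strong local maximizer. Then there are points $x_0+t_lv_l\in\mathbb X$, with $t_l\downarrow0$ and unit vectors $v_l\to v$, at which $g\ge g(x_0)-o(t_l^2)$. Using $t_lw$ in (5) gives
$$0\le\tfrac12v^\top(I+A)v-v^\top w+\tfrac12w^\top Pw\quad\text{for all }w.$$
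This forces $v\perp\ker P$, so $v=Pw$ for some $w$. For this $w$ and $z=P^{1/2}w\ne0$, the inequality reads $z^\top Mz\le0$. So $M$ is not positive definite. ∎

Let $\mathbb P^h$ be the law of the data when the algorithm is run on the function $h$. Then $\mathbb P=\nu(dh)\mathbb P^h(d\omega)$. Define $\mathbb P_{y,b}=\nu_{y,b}(dh)\mathbb P^h(d\omega)$, which changes the prior but not the algorithm. Let $\pi_\omega$ and $\pi_\omega^{y,b}$ be the Gaussian laws of $h$ given $\mathcal F_\infty$ under $\mathbb P$ and $\mathbb P_{y,b}$. Their means and covariances are limits of explicit formulas, so they can be taken jointly measurable in $(y,b,\omega)$. Finally, let $\varphi(y,b)$ be the density of $(h(\Pi y),\nabla h(\Pi y))$ under $\nu$, evaluated at $(b,y-\Pi y)$.

**Proposition 2** For every measurable $F(h,\omega)\ge0$,
$$\mathbb E[F]=\iint\varphi(y,b)\,\mathbb E_{y,b}\big[\,|J(y,h)|\,\mathbf 1\{\hat y=y,\hat b=b\}\,F\,\big]\,db\,dy.\tag{6}$$
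Almost surely, $\pi_\omega=\pi_\omega^{\hat y,\hat b}$, and $\theta$ is a strong local maximizer of both $h$ and $S_\infty$.

*Proof.* We first verify the Kac–Rice formula for the map $N_h$, which is only Lipschitz. It states that, for measurable $G\ge0$,
$$\int\sum_{y:N_h(y)=0}G(h,y)\,\nu(dh)=\iint\varphi(y,b)\int|J(y,h)|\,G(h,y)\,\nu_{y,b}(dh)\,db\,dy.\tag{7}$$

Fix $x_0\in\mathbb X$. The functions $f_i(x)=(2\alpha_i)^{1/2}(x-x_0)^{(i)}k(x,x_0)/\tau$, $i\le d$, are orthonormal in $\mathcal H$. So $h=h^\perp+\sum_i\xi_if_i$, where $\xi$ is independent of $h^\perp$ and has the standard normal density $\phi$ on $\mathbb R^d$. The matrix $\Gamma(x)$ with columns $\nabla f_i(x)$ is invertible on a neighborhood $U$ of $x_0$. By compactness of $\mathbb X$, it suffices to treat $G$ that vanishes unless $\Pi y\in U$. For such $y$,
$$N_h(y)=\Gamma(\Pi y)\big(\Psi(y)-\xi\big),\qquad\Psi(y):=\Gamma(\Pi y)^{-1}N_{h^\perp}(y).$$

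Condition on $h^\perp$ and put $h_y=h^\perp+\sum_i\Psi_i(y)f_i$. The area formula for the locally Lipschitz map $\Psi$ (Evans and Gariepy 1992, Section 3.3) gives
$$\int\sum_{y:\Psi(y)=\xi}G(h_y,y)\,\phi(\xi)\,d\xi=\int G(h_y,y)\,|J(y,h_y)|\,\frac{\phi(\Psi(y))}{|\det\Gamma(\Pi y)|}\,dy.$$
The last fraction is the conditional density of $\nabla h(\Pi y)$ at $y-\Pi y$, given $h^\perp$. Average over $h^\perp$, apply Bayes' formula, and condition further on $h(\Pi y)=b$. This gives (7). The right side of (7) is finite for $G=1$, so $N_h$ a.s. has finitely many zeros.

Now take
$$G(h,y)=\int\mathbf 1\{\hat y=y,\ \hat b=h(\Pi y)\}\,F(h,\omega)\,\mathbb P^h(d\omega).$$
By Proposition 1, the indicators sum to one a.s. over the zeros of $N_h$. This proves (6).

The event $\{\hat y=y,\hat b=b\}$ depends only on the data. So conditioning on $\mathcal F_\infty$ inside (6) gives
$$\mathbb P(dh,d\omega)=|J(\hat y,h)|\,\pi_\omega^{\hat y,\hat b}(dh)\,\Lambda(d\omega),$$
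where $\Lambda(d\omega)=\iint\varphi(y,b)\mathbf 1\{\hat y=y,\hat b=b\}\,\mathbb P_{y,b}(d\omega)\,db\,dy$. Hence, for almost every $\omega$, $\Pi$ is differentiable at $\hat y$ and
$$\pi_\omega(dh)=C(\omega)\,|J(\hat y,h)|\,\pi_\omega^{\hat y,\hat b}(dh),\qquad0<C(\omega)<\infty.\tag{8}$$

Fix such an $\omega$. Both measures in (8) are Gaussian, and $J$ is a polynomial in the Hessian $\nabla^2h(\theta)$. Let $\mathbb L$ be the affine support of this Hessian under $\pi_\omega^{\hat y,\hat b}$. The polynomial $J$ is not identically zero on $\mathbb L$, so its zeros in $\mathbb L$ form a null set. The two Gaussian laws of the Hessian are therefore equivalent.

Comparing their densities gives $J^2=e^q$ on $\mathbb L$, for a polynomial $q$ of degree at most two. On any line in $\mathbb L$, this identity extends to complex arguments. So the restriction of $J$ to the line has no complex zero and must be constant. Thus $J$ is a nonzero constant on $\mathbb L$, and (8) gives $\pi_\omega=\pi_\omega^{\hat y,\hat b}$.

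The space $\mathbb L$ contains the mean $\nabla^2S_\infty(\theta)$, and a.s. it contains $\nabla^2h(\theta)$. So the symmetric matrix $M(\hat y,(1-t)S_\infty+th)$ is nonsingular for all $t\in[0,1]$. At $t=0$ it is positive semidefinite, by Proposition 1 and Lemma 4. By continuity it is positive definite for all $t\in[0,1]$. Applying Lemma 4 at $t=0$ and $t=1$ completes the proof. ∎

Other limit points might be visited too rarely for the gradient to be learned there. The next proposition rules them out.

**Proposition 3** Almost surely, $S_\infty(x)<S_\infty(\theta)$ for every $x\in\mathbb X\setminus\{\theta\}$ with $s_\infty(x)=0$.

*Proof.* Fix $(y,b)$ and work under $\mathbb P_{y,b}$. Until the last paragraph, $S_m$, $k_m$ and $s_m$ refer to the prior $\nu_{y,b}$. We claim that, a.s. on $\{\max_{\mathbb X}S_\infty\le b\}$,
$$S_\infty(x)<b\quad\text{for all }x\in\mathbb X\setminus\{\Pi y\}\text{ with }s_\infty(x)=0.\tag{9}$$
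The function $\|\cdot-\Pi y\|^2k(\cdot,\Pi y)$ belongs to $\mathcal H_0$. So $s_m(x)>0$ for $x\ne\Pi y$ and $m<\infty$.

Let $A_L\in\mathcal F_\infty$ be the event that (4) holds and $\max_{\mathbb X}S_\infty\le b$. By Lemma 2, it suffices to prove (9) on each $A_L$. Put
$$u_m=\sum_{i\le L}(k_m-k_\infty)(q_i,q_i).$$
These variables are bounded and decrease to zero. So the nonnegative supermartingale $\bar u_m=\mathbb E_{y,b}[u_m\mid\mathcal F_m]$ tends to zero a.s. The Cauchy–Schwarz inequality for the kernel $k_m-k_\infty$ gives
$$\sum_{i\le L}\big[k_m(x,q_i)-k_\infty(x,q_i)\big]^2\le u_m\,s_m^2(x).\tag{10}$$
Define the $\mathcal F_m$-measurable function $v_m(x)=\sum_{i\le L}k_m(x,q_i)^2/s_m^2(x)$. By (4) and (10),
$$s_\infty^2(x)\le2L\,\big(u_m+v_m(x)\big)\,s_m^2(x)\quad\text{on }A_L.$$

Fix a deterministic $x\in\mathbb X\setminus\{\Pi y\}$, and consider the event $\{h(x)\ge b+s_m(x)\}$. On $A_L$ it implies $h(x)-S_\infty(x)\ge s_m(x)$. Apply Chebyshev's inequality given $\mathcal F_\infty$, and then condition on $\mathcal F_m$. With $\bar\Phi$ the standard normal tail function, we obtain
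$$\bar\Phi\Big(\frac{b-S_m(x)}{s_m(x)}+1\Big)\le\mathbb P_{y,b}(A_L^c\mid\mathcal F_m)+2L\bar u_m+2Lv_m(x).\tag{11}$$
Both sides are continuous in $x$. So a.s. (11) holds for all $m$ and all $x\in\mathbb X\setminus\{\Pi y\}$ at once.

Now let such an $x$ satisfy $s_\infty(x)=0$. Then $k_\infty(x,\cdot)=0$, and (10) gives $v_m(x)\le u_m$. By Lévy's zero–one law, the right side of (11) tends to zero a.s. on $A_L$. Hence $(b-S_m(x))/s_m(x)\to\infty$. By Lemma 3, this is impossible if $S_\infty(x)=b$. This proves (9).

For every $(y,b)$, the exceptional data for this claim form a $\mathbb P_{y,b}$-null set. By (6), the claim therefore holds $\mathbb P$-a.s. with $(y,b)=(\hat y,\hat b)$, for the mean and covariance of $\pi_\omega^{\hat y,\hat b}$. By Proposition 2, this law is $\pi_\omega$. By Proposition 1, its mean has maximum $\hat b$ on $\mathbb X$, attained at $\Pi\hat y=\theta$. ∎

*Proof of Theorem 1.* By Propositions 1 and 3, $\theta$ is the only limit point of the bounded sequence $\{X_n\}$. By Proposition 2, it is a strong local maximizer of $h$. ∎

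The proof does not use $\sum a_n=\infty$. What SA contributes to convergence is its finite-difference samples.

### 3.3 Global Convergence and Fixed Objectives

**Corollary 1** Under Assumptions 1 and 2, the limit $\theta$ is a.s. the unique global maximizer of $h$ in each of the following cases:

- (i) SAwGP, with any $\delta>0$;
- (ii) SAwGP-simple, with $d=1$ and $\sum_nc_n^p=\infty$ for all $p>0$.

*Proof.* It suffices to show that $\mathcal V=\{0\}$. Then $k_\infty=0$ and $S_\infty=h$, and Proposition 3 applies.

In case (i), $\mathscr B(Z_r,\delta)\supset\mathscr B(\theta,\delta/2)$ for large $r$. By the conditional Borel–Cantelli lemma, every rational ball inside $\mathscr B(\theta,\delta/2)\cap\mathbb X$ is sampled infinitely often. So each $f\in\mathcal V$ vanishes on an open set, and by analyticity $f=0$.

In case (ii), a nonzero analytic $f$ satisfies $|f(x)|\ge C|x-\theta|^p$ near $\theta$, for some $C,p>0$. The points $X_n\pm c_n$ tend to $\theta$, and one of the two is at distance at least $c_n$ from it. Hence $Q_\infty(f)=\infty$. ∎

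Theorem 1 of Yan et al. (2021) is stated for a fixed $C^2$ objective, but the result of Bect et al. (2019) that it uses concerns a sample path of the GP. The next corollary shows that this distinction matters.

**Corollary 2** Under Assumption 1, consider case (i) with $\delta<\operatorname{diam}\mathbb X$, or case (ii), with the noise model of Assumption 2. There is a fixed, strongly concave $C^\infty$ function $h_1$, with maximizer $\theta_1$ interior to $\mathbb X$, such that $\mathbb P^{h_1}\{X_n\to\theta_1\}=0$.

*Proof.* In case (ii) put $\delta=0$. Choose $z$ interior to $\mathbb X$, a point $z'\in\mathbb X$, and $\rho$ with $\delta<\rho<\|z'-z\|$. Let $\chi$ be a smooth cutoff that equals one on $B=\mathscr B(z,\rho)$ and whose support excludes $z'$. Let $g_0(x)=-\|x-z\|^2$. Let $g$ be smooth, equal to $g_0$ on the support of $\chi$, and such that $g(z')=1$.

Since $\mathcal H$ is dense in $C^2(\mathbb D)$, the prior has full support there. By Corollary 1 and Fubini's theorem, there are functions $h_0$, arbitrarily close to $g$ in $C^2(\mathbb D)$, on which the algorithm converges a.s. to the global maximizer. Set $h_1=g_0+\chi\cdot(h_0-g)$, so that $h_1=h_0$ on $B\cap\mathbb D$.

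If $h_0$ is close enough to $g$, then $h_1$ is strongly concave and has an interior maximizer $\theta_1$ with $\|\theta_1-z\|<\rho-\delta$. Also $h_0(z')>h_0(\theta_1)$, so $\mathbb P^{h_0}\{X_n\to\theta_1\}=0$.

If $X_n\to\theta_1$, then one of the events $\Omega_t=\{x_j\in B\text{ for all }j>t\}$ occurs. On $\Omega_t$, all likelihood ratio factors after time $t$ equal one. So on $\Omega_t$ the measure $\mathbb P^{h_1}$ has a density with respect to $\mathbb P^{h_0}$, namely the likelihood ratio of the first $t$ observations. Hence $\mathbb P^{h_1}\{X_n\to\theta_1\}=0$. ∎

The function $h_1$ satisfies the hypotheses of Yan et al. (2021). The sequences $a_n=1/n$ and $c_n=\log^{-2}(n+1)$ satisfy their step-size conditions and fall under case (ii). So neither their theorem nor their conjecture holds, in the stated generality, for every fixed smooth objective.

## 4 RATE OF CONVERGENCE

Throughout this section, Assumption 2 holds, $a_n=O(1/n)$, and $c_n=cn^{-\gamma}$ with $c>0$ and $0<\gamma<1/2$. Assumption 1 is then satisfied. Constants in almost sure bounds may be random, and all constants may depend on $d$.

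**Theorem 2** SAwGP-simple has the following properties.

- (i) $\|X_n-\theta\|=O_p(n^{\gamma-1/2})$, and $\|X_n-\theta\|=O(n^{\gamma-1/2}\sqrt{\log n})$ a.s.
- (ii) The limit $\theta$ is interior to $\mathbb X$ with positive probability. If $\gamma\le1/4$, then
$$\lim_{u\downarrow0}\limsup_{n\to\infty}\mathbb P\big\{\theta\text{ is interior},\ \|X_n-\theta\|\le u\,n^{\gamma-1/2}\big\}=0.$$
- (iii) With positive probability, $\theta$ is not a global maximizer.

**Theorem 3** For SAwGP, $\|X_n-\theta\|=O\big(n^{-1/2}(\log n)^{(3d+5)/2}\big)$ a.s., where $\theta$ is the global maximizer. No sequential design admits an estimator of this maximizer with error $o_p(m^{-1/2})$ from $m$ samples.

The experiments of Yan et al. (2021) use $\gamma=1/6$, for which Theorem 2 gives the exact order $n^{-1/3}$. Smaller values of $\gamma$ are faster, because the usual finite-difference bias $c_n^2$ does not appear in the bound.

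### 4.1 Error of the Surrogate Model

Put $\Delta_m=S_\infty-S_m$, so that $\|\Delta_m\|_{\mathcal A}\to0$ a.s. Define
$$D_m=\sum_{j\le m}\Delta_m(x_j)^2,\qquad E_m=\sum_{j\le m}(h-S_m)(x_j)^2,\qquad T_m=\sum_{j\le m}k_m(x_j,x_j).$$
Then $D_m\le2E_m+2E_\infty$, and $\mathbb E[E_m\mid\mathcal F_m]=T_m$ for $m\le\infty$.

**Proposition 4** For both algorithms, the following hold a.s.

- (a) With $N=r\eta$, $\ \max_{N<n\le N+\eta}\|X_n-\theta\|=O\big(\|\nabla\Delta_{m_r}(\theta)\|+N^{-1/2}\big)$.
- (b) $E_\infty<\infty$ and $D_m=O(1+T_m\log m)$.
- (c) $T_m=O((\log m)^d)$. If $\sum_j\|x_j-\theta\|^{2p}<\infty$ for some integer $p\ge1$, then $T_m=O(1)$.

*Proof.* (a) Write $\Delta=\Delta_{m_r}$. By Proposition 2 and the definition of $Z_r$, for large $r$,
$$\kappa\|Z_r-\theta\|^2\le S_\infty(\theta)-S_\infty(Z_r)\le\Delta(\theta)-\Delta(Z_r)\le\|\nabla\Delta(\theta)\|\,\|Z_r-\theta\|+o(1)\|Z_r-\theta\|^2.$$
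This bounds $\|Z_r-\theta\|$. Since $\varepsilon_j=O(\sqrt{\log j})$ a.s., each SA step in the following round has length $O(N^{\gamma-1}\sqrt{\log N})=o(N^{-1/2})$.

(b) Lemma 2 gives $T_\infty<\infty$, so $E_\infty<\infty$ a.s. Given $\mathcal F_m$, the ratio $E_m/T_m$ is a convex combination of squared standard normal variables. Jensen's inequality gives $\mathbb E\exp\{E_m/(4T_m)\}\le\sqrt2$. By the Borel–Cantelli lemma, $E_m\le8T_m\log m$ for large $m$.

(c) Let $G$ be the positive operator on $\mathcal H$ with $\langle f,Gf\rangle=\sum_{j\le m}f(x_j)^2/\sigma^2(x_j)$. By (3), $T_m\le\sigma_+^2\operatorname{tr}[G(I+G)^{-1}]$. The functions whose derivatives of order less than $p$ vanish at $\theta$ form a closed subspace of codimension at most $p^d$. Bound $G(I+G)^{-1}$ by $G$ on this subspace, and by $I$ on its orthogonal complement. With (2), this gives
$$T_m\le C\Big(p^d+\sum_{j\le m}\Big(\frac{\|x_j-\theta\|}{4R}\Big)^{2p}\Big),$$
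where $C$ does not depend on $p$ or $m$. Take $p=\lceil\log_2m\rceil$ for the first claim, and a fixed $p$ for the second. ∎

Both lower bounds use the following estimate. Take any sequential design and any $\mathcal F_m$-measurable $X\in\mathbb X$. The function $f(x)=(x-X)^{(1)}k(x,X)/\tau^2$ has constant $\mathcal H$-norm, and satisfies $\partial_1f(X)=1$ and $|f(x)|\le\|x-X\|$. By (3), the normal law of $\partial_1h(X)$ given $\mathcal F_m$ has variance at least $1/Q_m(f)$. Hence, with a deterministic constant $C$,
$$\mathbb P\Big\{|\partial_1h(X)|\Big(1+\sum_{j\le m}\|x_j-X\|^2\Big)^{1/2}\le u\Big\}\le Cu\quad\text{for all }u>0.\tag{12}$$

### 4.2 Without Random Sampling

The widths $c_n$ vary from one iteration to the next. So the past samples, taken together, allow an extrapolation to width zero similar to that of Fabian (1967).

*Proof of Theorem 2.* (i) Let $N=r\eta$ be large and $\Delta=\Delta_{m_r}$. Write $\operatorname{av}$ for the average over $l\in(N/2,N]$, and put
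$$\partial_{i,t}f(x)=\frac{f(x+te_i)-f(x-te_i)}{2t}.$$
The points $X_l\pm c_le_i$ have been sampled, and $\partial_{i,t}\Delta$ is an average of $\partial_i\Delta$ over a segment. Therefore
$$\operatorname{av}\,[\partial_{i,c_l}\Delta(X_l)]^2\le\frac{CD_{m_r}}{Nc_N^2},\qquad|\partial_{i,c_l}\Delta(X_l)-\partial_{i,c_l}\Delta(\theta)|\le C\|\Delta\|_{\mathcal A}\|X_l-\theta\|.$$

Fix an integer $p$ with $(p-1)\gamma\ge1/2$. By (2),
$$\partial_{i,c_l}\Delta(\theta)=g(c_l/c_N)+O(N^{-1/2}),$$
where $g$ is a polynomial of degree less than $p$ with $g(0)=\partial_i\Delta(\theta)$. The empirical law of $c_l/c_N=(l/N)^{-\gamma}$ converges to a law with a density on $[1,2^\gamma]$. So the Gram matrices of $1,t,\dots,t^{p-1}$ converge to a positive definite matrix. Hence $g(0)^2\le C\operatorname{av}\,g(c_l/c_N)^2$ for large $N$. Combining these bounds,
$$\|\nabla\Delta(\theta)\|^2\le C\Big(\frac{D_{m_r}}{Nc_N^2}+\frac1N+\|\Delta\|_{\mathcal A}^2\operatorname{av}\|X_l-\theta\|^2\Big).$$

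Put $U_n=n^{1-2\gamma}\|X_n-\theta\|^2$. Since $\|\Delta\|_{\mathcal A}\to0$, Proposition 4(a) gives a.s. finite $C_0$ and $r_0$ such that
$$U_n\le C_0(1+D_{m_r})+\tfrac12\operatorname{av}U_l\qquad\text{for }r\ge r_0,\ N<n\le N+\eta.\tag{13}$$

By Proposition 4(b) and (c), $D_m=O((\log m)^{d+1})$. Induction in (13) gives $U_n=O((\log n)^{d+1})$. So $\|x_j-\theta\|$ decays polynomially in $j$, and $\sum_j\|x_j-\theta\|^{2p'}<\infty$ for a large integer $p'$. Proposition 4 now gives $T_m=O(1)$ and $D_m=O(\log m)$. A second use of (13) gives $U_n=O(\log n)$.

For the bound in probability, let $\Omega_K$ be the event on which $C_0$, $r_0$, $E_\infty$ and $\sup_mT_m$ are all at most $K$. Then $\mathbb P(\Omega_K)\to1$ as $K\to\infty$. Since $T_m$ is $\mathcal F_m$-measurable,
$$\mathbb E[D_m\mathbf 1_{\Omega_K}]\le2\,\mathbb E[E_m\mathbf 1\{T_m\le K\}]+2K\le4K.$$
Multiply (13) by $\mathbf 1_{\Omega_K}$ and take expectations. Induction gives $\sup_n\mathbb E[U_n\mathbf 1_{\Omega_K}]<\infty$, so $U_n=O_p(1)$.

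(ii) The prior has full support in $C^2(\mathbb D)$. So with positive probability $h$ is strongly concave with an interior maximizer, which must then be $\theta$.

Apply (12) with $X=X_n$ and $m=(2d+1)(n-1)$. The moment bound just proved gives
$$\sum_{j\le m}\|x_j-X_n\|^2\le C\sum_{l<n}\big(c_l^2+\|X_l-\theta\|^2+\|X_n-\theta\|^2\big)=O_p(n^{1-2\gamma}+n^{2\gamma}).$$
For $\gamma\le1/4$ this is $O_p(n^{1-2\gamma})$. If $\theta$ is interior, then $\nabla h(\theta)=0$, so $|\partial_1h(X_n)|\le C\|h\|_{\mathcal A}\|X_n-\theta\|$. The claim follows from (12).

(iii) By the summability found in (i), $\mathcal V$ contains $\|\cdot-\theta\|^{2p'}k(\cdot,\theta)$. So $s_\infty(x)>0$ for every $x\ne\theta$. Choose an $\mathcal F_\infty$-measurable point $x\in\mathbb X\setminus\{\theta\}$. Given $\mathcal F_\infty$, the value $h(\theta)$ is known and $h(x)$ is a nondegenerate normal variable. Hence $h(x)>h(\theta)$ with positive probability. ∎

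### 4.3 With Random Sampling

We use the Markov inequality of Wilhelmsen (1974). For each convex compact set $\mathbb K$ with nonempty interior there is a constant $C_{\mathbb K}$ such that
$$\max_{\mathbb K}\|\nabla g\|\le C_{\mathbb K}\,p^2\max_{\mathbb K}|g|\tag{14}$$
for all $p$ and all polynomials $g$ of degree at most $p$.

*Proof of Theorem 3.* Let $\mathbb K=\mathscr B(z,\delta/2)\cap\mathbb X$, where $z$ belongs to a countable dense subset of $\mathbb X$. It suffices to fix $z$ and argue on the event $\|z-\theta\|<\delta/4$. On this event $\theta\in\mathbb K$. Also, in all large rounds, the random point has conditional density at least $1/\operatorname{vol}(\mathbb X)$ on $\mathbb K$.

Let $p=\lceil\log_2r\rceil$ and $\rho=1/(4C_{\mathbb K}p^2)$. Take a deterministic $\rho$-net of $\mathbb K$ with $O(\rho^{-d})$ points. For a net point $x$, call $\mathscr B(x,\rho)\cap\mathbb K$ a cell. By convexity, each cell has volume at least a constant times $\rho^d$.

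Count the random points from rounds before $r$ that fall in a given cell. By Azuma's inequality and the Borel–Cantelli lemma, for large $r$ every such count is within $r^{3/4}$ of the sum of its conditional probabilities. So each cell contains at least a constant times $rp^{-2d}$ sampled points.

Let $g$ be the Taylor polynomial of $\Delta_{m_r}$ at $\theta$, of degree less than $p$. By (14), $|g|\ge\frac12\max_{\mathbb K}|g|$ on an entire cell. Together with (2), this gives
$$\max_{\mathbb K}g^2\le C\big(p^{2d}D_{m_r}/r+4^{-p}\big).$$
Using (14) again, and then Proposition 4(b) and (c),
$$\|\nabla\Delta_{m_r}(\theta)\|^2=\|\nabla g(\theta)\|^2\le\frac{Cp^{2d+4}(1+D_{m_r})}{r}=O\Big(\frac{(\log r)^{3d+5}}{r}\Big).$$
Proposition 4(a) and Corollary 1 give the upper bound.

For the lower bound, the sum in (12) is at most $4R^2m$. The global maximizer is interior with positive probability. On that event, an estimator $X$ with error $o_p(m^{-1/2})$ would have $\partial_1h(X)=o_p(m^{-1/2})$, which contradicts (12). ∎

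## 5 CONCLUSIONS

Under the GP model, the finite-difference samples alone make SAwGP converge to a single strong local maximizer, and the rate can be brought arbitrarily close to $n^{-1/2}$. With polynomially decreasing widths, the random sampling step is what turns local convergence into global convergence.

The results are asymptotic, and they assume known hyper-parameters and a known noise variance bounded away from zero. We have not determined the exact rate of SAwGP-simple for $\gamma>1/4$, or the best logarithmic factor in Theorem 3. Corollary 2 also leaves open whether SAwGP-simple with polynomial widths converges for every function in a natural deterministic class.

## REFERENCES

Azaïs, J.-M., and M. Wschebor. 2009. *Level Sets and Extrema of Random Processes and Fields*. Hoboken: Wiley.

Bect, J., F. Bachoc, and D. Ginsbourger. 2019. "A supermartingale approach to Gaussian process based sequential design of experiments". *Bernoulli* 25(4A):2883–2919.

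Evans, L. C., and R. F. Gariepy. 1992. *Measure Theory and Fine Properties of Functions*. Boca Raton: CRC Press.

Fabian, V. 1967. "Stochastic approximation of minima with improved asymptotic speed". *The Annals of Mathematical Statistics* 38(1):191–200.

Kac, M., and D. Slepian. 1959. "Large excursions of Gaussian processes". *The Annals of Mathematical Statistics* 30(4):1215–1228.

Kiefer, J., and J. Wolfowitz. 1952. "Stochastic estimation of the maximum of a regression function". *The Annals of Mathematical Statistics* 23(3):462–466.

Kim, H., and D. Sanz-Alonso. 2024. "Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration". *arXiv:2401.17037*.

Kumar, P. R. 1990. "Convergence of adaptive control schemes using least-squares parameter estimates". *IEEE Transactions on Automatic Control* 35(4):416–424.

Lai, T. L., and H. Robbins. 1979. "Adaptive design and stochastic approximation". *The Annals of Statistics* 7(6):1196–1221.

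Lai, T. L., and H. Robbins. 1982. "Iterated least squares in multiperiod control". *Advances in Applied Mathematics* 3(1):50–73.

Orey, S., and S. J. Taylor. 1974. "How often on a Brownian path does the law of iterated logarithm fail?". *Proceedings of the London Mathematical Society* 28:174–192.

Pronzato, L. 2000. "Adaptive optimization and D-optimum experimental design". *The Annals of Statistics* 28(6):1743–1761.

Robinson, S. M. 1992. "Normal maps induced by linear transformations". *Mathematics of Operations Research* 17(3):691–714.

Ruiz, J. M. 1993. *The Basic Theory of Power Series*. Braunschweig: Vieweg.

Steinwart, I., D. Hush, and C. Scovel. 2006. "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels". *IEEE Transactions on Information Theory* 52(10):4635–4643.

Sternby, J. 1977. "On consistency for the method of least squares using martingale theory". *IEEE Transactions on Automatic Control* 22(3):346–352.

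von Rohr, A., C. Vernade, and C. Fiedler. 2026. "A frequentist analysis of convergence and regret in local Bayesian optimization". *arXiv:2612.31563*.

Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian process-based random search for continuous optimization via simulation". *Operations Research* 73(1):385–407.

Wilhelmsen, D. R. 1974. "A Markov inequality in several dimensions". *Journal of Approximation Theory* 11(3):216–220.

Wu, K., K. Kim, R. Garnett, and J. R. Gardner. 2023. "The behavior and convergence of local Bayesian optimization". *arXiv:2305.15572*.

Yan, Y., H. Shen, and Z. Jiang. 2021. "Stochastic approximation with Gaussian process regression". In *Proceedings of the 2021 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Yarotsky, D. 2013a. "Examples of inconsistency in optimization by expected improvement". *Journal of Global Optimization* 56(4):1773–1790.

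Yarotsky, D. 2013b. "Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes". *Journal of Approximation Theory* 166:163–175.
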